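\documentclass[10pt,paper=letter]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\unadj}{\mathrm{unadj}}
\newcommand{\EN}{\mathrm{EN}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{A short proof of asymptotic normality for penalized regression adjustment in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract}

\noindent Penalized regression lets an experimenter adjust for many baseline covariates. Liu and Yang showed that, in the Neyman--Rubin model, a mean risk consistent adjustment gives an asymptotically normal estimator of the average causal effect that is at least as efficient as the difference in means. Their proof quotes a finite population central limit theorem. We prove their theorem in full, together with that limit theorem, in about one page. The characteristic function under independent assignment is a polynomial in the treatment probability, and Cauchy's estimate for its coefficients carries the normal limit over to complete randomization. The same polynomial gives a short, self-contained proof of their theorem for the Elastic Net.

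\medskip
\noindent\textbf{Keywords}

\noindent average causal effect, complete randomization, finite population central limit theorem, Cauchy's estimate, Lasso, Elastic Net
\end{abstract}

\section{Introduction}

In a completely randomized experiment, the treatment goes to a fixed number of units drawn at random. The Neyman--Rubin model \cite{Neyman,Rubin} takes this draw as the sole basis for inference and treats potential outcomes and covariates as constants. The treatment indicators are then dependent, so limit theorems for independent observations do not apply directly to estimators of the average causal effect (ACE).

For a fixed number of covariates, Lin \cite{Lin} proved that fitting least squares separately in the two groups cannot increase the asymptotic variance. Bloniarz et al.\ \cite{BLZSY} obtained a high-dimensional counterpart for the Lasso. Liu and Yang \cite{LY} isolated the property of the fitted coefficients that this argument needs, which they call mean risk consistency. Their main result, \cite[Theorem 1]{LY}, covers every penalty with this property. Its central step is quoted from Freedman; see \cite[Theorem 1]{Freedman}, where the reader is in turn referred to theorems of Hoeffding and H\"oglund. Li and Ding \cite{LiDing} give general results of this type, starting from a limit theorem for rank statistics.

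A complete proof must therefore include the central limit theorem for sampling without replacement, and several routes to it are known. Wald and Wolfowitz \cite{WW} compute the limits of all moments. Erd\H{o}s and R\'enyi \cite{ER} condition independent assignments on their total and estimate the resulting Fourier integral. Stein's method combines a coupling with bounds for the Stein equation \cite{GR}, and Roos \cite{Roos20} uses an identity for permanents. The shortest route we know is H\'ajek's \cite{Hajek}. It constructs a coupling with an independent assignment, bounds the difference of the two sums by a conditional variance calculation, and applies the Lindeberg--Feller theorem.

The work closest to ours is that of von Bahr \cite{vonBahr}; see also the account in \cite[Section 2]{MM}. He expresses the characteristic function through joint inclusion probabilities, and our identity \eqref{eq:expand} is a plain form of his formula. He then estimates a multiple series of power sums to obtain a Berry--Esseen bound. We replace those estimates by one use of Cauchy's inequality on a fixed disc. Bounding coefficients in this way is a classical device, used for example in Poisson approximation \cite{Shorgin}, and related symmetric polynomial expansions appear in work on finite de Finetti theorems \cite{Bobkov,Roos12,HNW}. To our knowledge, the resulting short proof of the limit theorem is new.

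\textbf{The contributions} of this paper are the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{LY} under its original assumptions, without quoting any central limit theorem. The only analytic calculation is the Taylor expansion that already proves the independent case. No coupling, conditioning or moment calculation for the sample sum is needed.
\item We prove the Elastic Net theorem \cite[Theorem 4]{LY}, so that mean risk consistency is also verified from first principles in a high-dimensional case. The required concentration inequality comes from the same identity, and one inequality replaces the two cases of the original $l_1$ analysis.
\end{enumerate}

Section 2 describes the model and the estimators, Section 3 states the theorems, and Section 4 concludes. The proofs are in the Appendix, where Section~\ref{app:main} contains the whole proof of the main theorem.

\section{Estimating the causal effect with regression adjustment}

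\subsection{Framework and notation}

Unit $i\in\{1,\dots,n\}$ has potential outcomes $a_i$ under treatment and $b_i$ under control, and a covariate vector $\bx_i=(x_{i1},\dots,x_{ip})^T$. These are nonrandom and, like $p$, may change with $n$. The covariates are centered, $\sum_i\bx_i=0$, and $X$ is the matrix with rows $\bx_i^T$.

The treatment group $A$ is a uniformly random subset of size $n_A$. Its complement $B$, of size $n_B$, is the control group, and $T_i$ is the indicator of $i\in A$. For any array $y$, we write $\bar y$, $\bar y_A$ and $\bar y_B$ for its averages over all units, over $A$ and over $B$. The ACE and its difference-in-means estimator are
\[
\tau=\bar a-\bar b,\qquad \hat\tau_{\unadj}=\bar a_A-\bar b_B .
\]

\subsection{Penalized regression adjustment}

Given a penalty $P_a$, the adjustment vector of the treatment group is
\begin{equation}\label{eq:fit}
\hat\bbeta^{(a)}\in\operatorname*{arg\,min}_{\bbeta}\Big[\frac1{2n_A}\sum_{i\in A}\big(a_i-\bar a_A-(\bx_i-\bar\bx_A)^T\bbeta\big)^2+P_a(\bbeta)\Big].
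\end{equation}
The vector $\hat\bbeta^{(b)}$ is fitted to the control group in the same way, with a penalty $P_b$. The adjusted estimator is
\begin{equation}\label{eq:est}
\hat\tau_{\pen}=\big(\bar a_A-\bar\bx_A^T\hat\bbeta^{(a)}\big)-\big(\bar b_B-\bar\bx_B^T\hat\bbeta^{(b)}\big).
\end{equation}

\section{Theoretical results}

\subsection{Notation}

For $u\in\mathbb R^n$, put $\sigma_u^2=(n-1)^{-1}\sum_i(u_i-\bar u)^2$. The restriction of a vector $\bh$ to an index set $S$ is $\bh_S$. For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest absolute entry. The Gram matrix is $\Sigma=X^TX/n$. Limits are taken as $n\to\infty$, and $\mathcal N(0,0)$ is the point mass at zero.

\subsection{Projection of the potential outcomes}

Let $J\subset\{1,\dots,p\}$ index the relevant covariates. As in \cite[Section 3.2]{LY} and \cite[Corollary 1]{BLZSY}, regress both outcomes on these covariates by least squares over the whole population:
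\begin{equation}\label{eq:decomp}
a_i=\bar a+\bx_i^T\bbeta^{(a)}+e_i^{(a)},\qquad b_i=\bar b+\bx_i^T\bbeta^{(b)}+e_i^{(b)}.
\end{equation}
Thus $\bbeta^{(a)}$ and $\bbeta^{(b)}$ vanish outside $J$. The residual vectors $e^{(a)}$ and $e^{(b)}$ have mean zero and are orthogonal to the columns of $X$ indexed by $J$.

\subsection{Asymptotic normality of the adjusted ACE estimator}

The following are Conditions 1--3 of \cite{LY}.

\begin{condition}\label{c1}
$n_A/n\to p_A\in(0,1)$. We write $p_B=1-p_A$.
\end{condition}

\begin{condition}\label{c2}
For a constant $L>0$, all $n$, all $j\le p$ and $z=a,b$,
\[
\frac1n\sum_i x_{ij}^4\le L,\qquad \frac1n\sum_i\big(e_i^{(z)}\big)^4\le L.
\]
\end{condition}

\begin{condition}\label{c3}
Each of $n^{-1}\sum_i(e_i^{(a)})^2$, $n^{-1}\sum_i(e_i^{(b)})^2$ and $n^{-1}\sum_ie_i^{(a)}e_i^{(b)}$ has a finite limit.
\end{condition}

For $u,v\in\mathbb R^n$, define
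\begin{equation}\label{eq:V}
V(u,v)=\frac{\sigma_u^2}{p_A}+\frac{\sigma_v^2}{p_B}-\sigma_{u-v}^2=\frac{\sigma^2_{p_Bu+p_Av}}{p_Ap_B},
\end{equation}
where the second equality follows by expanding the squares. As in \cite{LY}, the asymptotic variance of the difference in means is given by Neyman's formula, $\sigma^2_{\unadj}=\lim V(a,b)$.

\begin{thm}[Liu and Yang, Theorem 1]\label{thm:main}
Assume Conditions \ref{c1}--\ref{c3}. Let the adjustment vectors in \eqref{eq:est} be any random vectors that are mean risk consistent, meaning that
\begin{equation}\label{eq:risk}
\sqrt n\,\bar\bx_A^T\big(\hat\bbeta^{(a)}-\bbeta^{(a)}\big)\xrightarrow{p}0,\qquad
\sqrt n\,\bar\bx_B^T\big(\hat\bbeta^{(b)}-\bbeta^{(b)}\big)\xrightarrow{p}0.
\end{equation}
Then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\tau_{\pen}-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2_{\pen}),\qquad \sigma^2_{\pen}=\lim V\big(e^{(a)},e^{(b)}\big).
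\end{equation}
Furthermore, with $\bbeta_E=p_B\bbeta^{(a)}+p_A\bbeta^{(b)}$,
\begin{equation}\label{eq:gain}
\sigma^2_{\pen}-\sigma^2_{\unadj}=\frac{\Delta}{p_Ap_B},\qquad \Delta=-\lim\sigma^2_{X\bbeta_E}\le0.
\end{equation}
\end{thm}

\begin{remark}
Here, as in \cite{LY}, \eqref{eq:gain} presupposes that the limit defining $\sigma^2_{\unadj}$ exists. We prove an identity for each $n$, which gives $\sigma^2_{\pen}\le\liminf V(a,b)$ even when it does not. The theorem places no restriction on $p$, and $\sigma^2_{\pen}$ may be zero.
\end{remark}

\subsection{Elastic Net adjusted ACE estimator}

For $z=a,b$, let $\lambda_{z,1}>0$ and $\lambda_{z,2}\ge0$, and take
\[
P_z(\bbeta)=\lambda_{z,1}\|\bbeta\|_1+\tfrac12\lambda_{z,2}\|\bbeta\|_2^2 .
\]
The Elastic Net vector $\hat\bbeta^{(z)}_{\EN}$ is $1+\lambda_{z,2}$ times a minimizer in \eqref{eq:fit} \cite{ZH}. Using these vectors in \eqref{eq:est} defines $\hat\tau_{\EN}$. Put
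\[
\delta_n=\max_{z,j}\Big|\frac1n\sum_ix_{ij}e_i^{(z)}\Big|,\qquad
s=\max_z\sum_{j=1}^p\min\Big\{\frac{|\beta_j^{(z)}|}{\lambda_{z,1}},1\Big\},
\]
and let $S$ be the set of $j$ such that $|\beta_j^{(z)}|>\lambda_{z,1}$ for at least one $z$. The next conditions are Conditions 8--10 of \cite{LY}.

\begin{condition}\label{c4}
$s\delta_n\sqrt{\log p}\to0$ and $s(\log p)/\sqrt n\to0$.
\end{condition}

\begin{condition}\label{c5}
Let $G^{(z)}=(\Sigma+\lambda_{z,2}I)/(1+\lambda_{z,2})$. For constants $C>0$ and $\xi>1$, and for $z=a,b$,
\[
\|\bh_S\|_1\le Cs\|G^{(z)}\bh\|_\infty\quad\text{whenever}\quad\|\bh_{S^c}\|_1\le\xi\|\bh_S\|_1 .
\]
\end{condition}

\begin{condition}\label{c6}
Write $p_a=p_A$ and $p_b=p_B$, fix a constant $\varsigma\ge0$, and set
\[
R_z=\frac{2(1+\varsigma)L^{1/2}}{p_z}\sqrt{\frac{2\log p}{n}}+\delta_n+\frac{\lambda_{z,2}}{1+\lambda_{z,2}}\big(L^{1/2}+1\big)\|\bbeta^{(z)}\|_1 .
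\]
For constants $0<\eta<(\xi-1)/(\xi+1)$ and $M>1/\eta$, and for $z=a,b$,
\[
R_z/\eta<\lambda_{z,1}\le MR_z,\qquad \lambda_{z,2}\|\bbeta^{(z)}\|_1=O\big(\sqrt{(\log p)/n}\big).
\]
\end{condition}

\begin{thm}[Liu and Yang, Theorem 4]\label{thm:en}
Let $p\to\infty$ and assume Conditions \ref{c1}--\ref{c6}. Then the Elastic Net vectors satisfy \eqref{eq:risk}, and $\sqrt n(\hat\tau_{\EN}-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2_{\pen})$.
\end{thm}

\begin{remark}\label{rem:p}
In \cite{LY}, $\varsigma$ has a particular positive value, whereas any $\varsigma\ge0$ works here. The assumption $p\to\infty$ is left implicit there. It cannot be dropped: Section~\ref{app:example} gives an example with $p=2$ in which Conditions \ref{c1}--\ref{c6} hold and \eqref{eq:risk} fails.
\end{remark}

\begin{remark}
The Lasso is the case $\lambda_{z,2}=0$. As observed in \cite{LY}, the Adaptive Lasso with nonrandom weights $w_{z,j}>0$ is the Lasso for the covariates $x_{ij}/w_{z,j}$ and the coefficients $w_{z,j}\beta_j^{(z)}$. This rescaling preserves the inner products in \eqref{eq:risk}. Our proof treats each group separately, so it covers the Adaptive Lasso when the conditions hold for the rescaled quantities.
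\end{remark}

\section{Conclusion}

Complete randomization and independent assignment have characteristic functions of the form $\sum_kq_kf_k$ and $\sum_kp_A^kf_k$, where $q_k$ is the probability that $k$ given units are all treated. The Taylor expansion used in the independent case remains valid for a complex treatment probability. It therefore forces the coefficients $f_k$ to decay geometrically, and the two sums have the same limit. This observation and Pythagoras' theorem give the main theorem of \cite{LY}.

We have not pursued rates of convergence or vanishing sampling fractions, which several of the works cited above treat and which Theorem~\ref{thm:main} does not require. Nor have we revisited the results of \cite{LY} on Ridge adjustment and variance estimation.

\appendix
\section{Proofs of the results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Besides L\'evy's continuity theorem and Slutsky's lemma, we use Cauchy's estimate: if a polynomial $\sum_kf_k\zeta^k$ has modulus at most $K$ on the circle $|\zeta|=2$, then $|f_k|\le K2^{-k}$. This holds because $f_k$ is the average over the circle of the polynomial times $\zeta^{-k}$.

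\begin{proof}
\emph{Step 1: reduction to a sample sum.} Since $e^{(b)}$ sums to zero, \eqref{eq:decomp} and \eqref{eq:risk} give
\[
\sqrt n(\hat\tau_{\pen}-\tau)=\sqrt n\big(\bar e_A^{(a)}-\bar e_B^{(b)}\big)+o_p(1)=\sum_{j\in A}c_j+o_p(1),\qquad
c_j=\sqrt n\Big(\frac{e_j^{(a)}}{n_A}+\frac{e_j^{(b)}}{n_B}\Big).
\]
Condition~\ref{c2} gives $|e_j^{(z)}|\le(nL)^{1/4}$. Together with Conditions \ref{c1} and \ref{c3} and the last expression in \eqref{eq:V}, this shows that
\begin{equation}\label{eq:c}
\sum_{j=1}^nc_j=0,\qquad \max_j|c_j|\to0,\qquad \sum_{j=1}^nc_j^2\to\nu:=\frac{\sigma^2_{\pen}}{p_Ap_B}<\infty .
\end{equation}

\emph{Step 2: the normal limit.} Any $k$ given units are all treated with probability
\[
q_k=\prod_{l=0}^{k-1}\frac{n_A-l}{n-l}\quad(k\le n_A),\qquad q_k=0\quad(k>n_A).
\]
For complex $u_1,\dots,u_n$, multiplying out the two products below gives
\begin{equation}\label{eq:expand}
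E\prod_{j=1}^n(1+T_ju_j)=\sum_kq_kf_k,\qquad\text{where}\quad F(\zeta)=\prod_{j=1}^n(1+\zeta u_j)=\sum_kf_k\zeta^k .
\end{equation}
Fix $t\in\mathbb R$ and take $u_j=\exp(\mathrm itc_j)-1$. The expectation in \eqref{eq:expand} is then the characteristic function $\varphi_n(t)$ of $\sum_{j\in A}c_j$. For large $n$ we have $|u_j|\le|tc_j|\le1/4$ for all $j$, and Taylor's formula gives, uniformly in $j$ and $|\zeta|\le2$,
\[
\log(1+\zeta u_j)=\mathrm i\zeta tc_j-\tfrac12\zeta(1-\zeta)t^2c_j^2+O(|c_j|^3).
\]
Sum over $j$. By \eqref{eq:c}, the linear terms cancel and the remainders total $o(1)$, so
\[
F(\zeta)\to\exp\big\{-\tfrac12\zeta(1-\zeta)\nu t^2\big\}\qquad\text{uniformly on }|\zeta|\le2 .
\]
In particular, $|F|$ is bounded on this disc by a constant $K$ independent of $n$. Cauchy's estimate now yields
\[
|\varphi_n(t)-F(p_A)|=\Big|\sum_k(q_k-p_A^k)f_k\Big|\le K\sum_{k\ge0}2^{-k}|q_k-p_A^k|\to0,
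\]
because $|q_k-p_A^k|\le1$ and $q_k\to p_A^k$ for each fixed $k$. Hence $\varphi_n(t)\to\exp(-p_Ap_B\nu t^2/2)$. L\'evy's theorem and Slutsky's lemma give \eqref{eq:clt}.

\emph{Step 3: the variances.} By \eqref{eq:decomp}, the centered version of $p_Ba+p_Ab$ is the sum of the orthogonal, mean zero vectors $X\bbeta_E$ and $p_Be^{(a)}+p_Ae^{(b)}$. Pythagoras' theorem and \eqref{eq:V} give
\[
V(a,b)=V\big(e^{(a)},e^{(b)}\big)+\frac{\sigma^2_{X\bbeta_E}}{p_Ap_B}.
\]
Taking limits proves \eqref{eq:gain}.
\end{proof}

\subsection{Two lemmas for the Elastic Net}

By symmetry between the groups, we consider only $A$ from now on and omit the superscript $(a)$. Put $\pi_n=n_A/n$, $\rho=\sqrt{(\log p)/n}$, and
\[
\hat\Sigma=\frac1{n_A}\sum_{i\in A}\bx_i\bx_i^T-\bar\bx_A\bar\bx_A^T,\qquad
\bg=\frac1{n_A}\sum_{i\in A}\bx_ie_i-\bar\bx_A\bar e_A .
\]

\begin{lem}\label{lem:tail}
If $y\in\mathbb R^n$ and $n^{-1}\sum_iy_i^2\le D^2$ with $D>0$, then for all $t>0$,
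\[
P(|\bar y_A-\bar y|\ge t)\le2\exp(-n\pi_n^2t^2/D^2).
\]
\end{lem}

\begin{lem}\label{lem:dev}
Under Conditions \ref{c1} and \ref{c2}, if $p\to\infty$, then
\[
\|\bar\bx_A\|_\infty=O_p(\rho),\qquad \|\hat\Sigma-\Sigma\|_\infty=O_p(\rho),\qquad
P\big(\|\bg\|_\infty\le\delta_n+2L^{1/2}\rho/p_A\big)\to1 .
\]
\end{lem}

Up to constants, these are the lemmas that \cite{LY} imports from \cite{BLZSY}. For large $n$, sharper forms of Lemma~\ref{lem:tail} are known \cite{Barber,LeeKim}. We prove both lemmas in Section~\ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:en}}

We start from the optimality conditions, as do \cite{BLZSY,LY}. The case analysis of \cite{LY} is replaced by \eqref{eq:cone}.

\begin{proof}
Write $\lambda=\lambda_{a,1}$, $\theta=\lambda_{a,2}/(1+\lambda_{a,2})$, $\bh=\hat\bbeta_{\EN}-\bbeta$ and $\epsilon=s\|\hat\Sigma-\Sigma\|_\infty$. Lemma~\ref{lem:dev} and Condition~\ref{c4} give $\epsilon=o_p(1)$. We also have
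\begin{equation}\label{eq:sparse}
\|\bbeta_{S^c}\|_1\le s\lambda,\qquad \theta\|\bbeta\|_1\le s\lambda .
\end{equation}
The first bound follows from the definitions of $s$ and $S$. The second follows from Condition~\ref{c6} if $s\ge1$. If $s<1$, then $|\beta_j|<\lambda$ for all $j$, so $\|\bbeta\|_1\le s\lambda$.

Let $\hat G=(1-\theta)\hat\Sigma+\theta I$. The optimality condition for \eqref{eq:fit} is $\hat G\hat\bbeta_{\EN}=\hat\Sigma\bbeta+\bg-\lambda\kappa$, where $\|\kappa\|_\infty\le1$ and $\kappa^T\hat\bbeta_{\EN}=\|\hat\bbeta_{\EN}\|_1$. Equivalently,
\begin{equation}\label{eq:kkt}
\hat G\bh=\br-\lambda\kappa,\qquad \br=\bg+\theta(\Sigma-I)\bbeta+\theta(\hat\Sigma-\Sigma)\bbeta .
\end{equation}
We work on the event in Lemma~\ref{lem:dev}, whose probability tends to one. Since $\|\Sigma-I\|_\infty\le L^{1/2}+1$, Condition~\ref{c6} and \eqref{eq:sparse} give $\|\br\|_\infty\le R_a+\epsilon\lambda\le(\eta+\epsilon)\lambda$. Multiplying \eqref{eq:kkt} by $\bh^T$ and using $\bh^T\hat G\bh\ge0$, we obtain
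\begin{equation}\label{eq:basic}
(\eta+\epsilon)\|\bh\|_1\ge\kappa^T\bh\ge\|\bbeta+\bh\|_1-\|\bbeta\|_1\ge\|\bh\|_1-2\|\bh_S\|_1-2s\lambda .
\end{equation}
The last step uses the triangle inequality on $S$ and on $S^c$, and then \eqref{eq:sparse}.

Condition~\ref{c5} implies that every vector $\bh$ satisfies
\begin{equation}\label{eq:cone}
\|\bh_S\|_1\le\frac{\|\bh\|_1}{1+\xi}+Cs\|G\bh\|_\infty,
\end{equation}
because the first term alone suffices when $\|\bh_{S^c}\|_1>\xi\|\bh_S\|_1$. By \eqref{eq:kkt},
\[
s\|G\bh\|_\infty\le s\|\hat G\bh\|_\infty+\epsilon\|\bh\|_1\le(1+\eta+\epsilon)s\lambda+\epsilon\|\bh\|_1 .
\]
Substituting these two bounds into \eqref{eq:basic} gives
\[
\Big(\frac{\xi-1}{\xi+1}-\eta-(1+2C)\epsilon\Big)\|\bh\|_1\le2\big\{1+C(1+\eta+\epsilon)\big\}s\lambda .
\]
The coefficient on the left converges in probability to a positive constant, so $\|\bh\|_1=O_p(s\lambda)$. Condition~\ref{c6} gives $\lambda=O(\rho+\delta_n)$. Hence, by Lemma~\ref{lem:dev} and Condition~\ref{c4},
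\[
\sqrt n\,|\bar\bx_A^T\bh|\le\sqrt n\,\|\bar\bx_A\|_\infty\|\bh\|_1=O_p\Big(\frac{s\log p}{\sqrt n}+s\delta_n\sqrt{\log p}\Big)=o_p(1).
\]
This and its analogue for $B$ prove \eqref{eq:risk}, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proofs of the lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma \ref{lem:tail}}

For weights of one sign, this is the standard Chernoff argument for negatively correlated indicators \cite{PS}, combined with Hoeffding's bound \cite{Hoeffding}.

\begin{proof}
Let $W(y)=\sum_i(T_i-\pi_n)y_i=n_A(\bar y_A-\bar y)$. Suppose first that all $y_i\ge0$, and take $u_i=\exp(y_i)-1$ in \eqref{eq:expand}. Then $f_k\ge0$ and $q_k\le\pi_n^k$, so
\[
E\exp\Big(\sum_iT_iy_i\Big)\le F(\pi_n)=\prod_i\big(1-\pi_n+\pi_n\exp y_i\big)\le\exp\Big(\pi_n\sum_iy_i+\frac{\|y\|_2^2}8\Big).
\]
The last step holds because $x\mapsto\log(1-\pi_n+\pi_n\exp x)$ has value $0$ and slope $\pi_n$ at zero, and second derivative at most $1/4$. Thus $E\exp W(y)\le\exp(\|y\|_2^2/8)$. The same bound holds if all $y_i\le0$, since replacing $(A,y)$ by $(B,-y)$ leaves $W$ unchanged.

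For general $y$, put $y_i'=\max(y_i,0)$ and $y_i''=\min(y_i,0)$. By the Cauchy--Schwarz inequality,
\[
E\exp W(y)\le\big\{E\exp W(2y')\cdot E\exp W(2y'')\big\}^{1/2}\le\exp(\|y\|_2^2/4).
\]
Apply this to $\pm(2\pi_nt/D^2)y$ and use Markov's inequality.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:dev}}

\begin{proof}
By Condition~\ref{c2} and the Cauchy--Schwarz inequality, Lemma~\ref{lem:tail} applies to the arrays $(x_{ij})_i$ with $D=L^{1/4}$, and to $(x_{ij}x_{ik})_i$ and $(x_{ij}e_i)_i$ with $D=L^{1/2}$. All these arrays satisfy $|\bar y_A-\bar y|\le\sqrt3D\rho/p_A$, except on an event of probability at most
\[
2(p^2+2p)\,p^{-3\pi_n^2/p_A^2}\to0 .
\]
This proves the first claim. For the others it remains to bound the centering terms. Jensen's inequality gives $\|\bar\bx_A\|_\infty\le(L/\pi_n)^{1/4}$, so $\|\bar\bx_A\bar\bx_A^T\|_\infty=O_p(\rho)$. Lemma~\ref{lem:tail} gives $\bar e_A=o_p(1)$, so $\|\bar\bx_A\bar e_A\|_\infty=o_p(\rho)$. Since $\sqrt3<2$, both remaining claims follow.
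\end{proof}

\subsection{The example in Remark \ref{rem:p}}\label{app:example}

Fix an even $k\ge2$, and let $n$ be even and large. Take $n_A=n/2$, $p=2$, $J=\emptyset$, $x_{i2}=0$ and $a_i=b_i=e_i$. With $\gamma=\sqrt{nk}/(n-k)$, set
\[
(e_i,x_{i1})=\begin{cases}(-1)^i(n/k)^{1/4}\,(1,-1),& i\le k,\\ (-1)^i\,(1,\gamma),& i>k.\end{cases}
\]
Then $\bbeta=0$, $s=\delta_n=0$ and $S=\emptyset$. Conditions \ref{c1}--\ref{c6} hold with $L=2$, $\lambda_{z,2}=0$ and $\lambda_{z,1}=MR_z=c/\sqrt n$, where $c$ does not depend on $k$. Choose $k>c^2$.

The event that the first $k$ units are all controls has probability tending to $2^{-k}$. Condition on this event. Step 2 of Section~\ref{app:main}, applied to the other $n-k$ units, gives $\sqrt n\,\bar e_A\xrightarrow{d}\mathcal N(0,1)$. The objective in \eqref{eq:fit} equals $\frac12(1-\bar e_A^2)(1-\gamma\beta_1)^2+\lambda_{a,1}\|\bbeta\|_1$, so
\[
\gamma\hat\beta_1=\Big(1-\frac{\lambda_{a,1}}{\gamma(1-\bar e_A^2)}\Big)_+\xrightarrow{p}1-\frac c{\sqrt k}>0 .
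\]
Hence $\sqrt n\,\bar\bx_A^T\hat\bbeta=\gamma\hat\beta_1\sqrt n\,\bar e_A$ has a nondegenerate conditional limit, and \eqref{eq:risk} fails.

\end{document}
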